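# 1

Claude

*Autonomous unpublished manuscript*

# Learning by Convex Losses Under Every Input Distribution: An Equivalence with Statistical Queries, and Its Consequences for Neural Networks

A perceptron can be trained by minimizing a sum of convex losses, one for each data point. We ask what else can be trained in this way, if the variables need not be network weights and the estimate may be read from the minimizer by an arbitrary map.

We consider programs which are fixed in advance, have finite losses, and must succeed under every input distribution. For data of finite precision, we show that such a program with polynomially many variables exists if and only if the problem can be solved with polynomially many statistical queries of inverse polynomial tolerance, up to an inverse polynomial loss in accuracy. No bound is placed on the size or the conditioning of the losses. The equivalence concerns the numbers of variables and queries, not the running time.

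We also show that such a program needs at least $2^{d/2}/630$ variables to learn networks with $d$ inputs and $d+1$ hidden nodes to constant accuracy, even from noiseless data. For Barron's class and a fixed small error $\delta$, the number needed is $d^{\Theta(1/\delta)}$, as for polynomial least squares.

Finally, the restrictions on the program matter. If noiseless data may enter as convex constraints, then logarithmically many variables suffice for every finite class.

# 2

# Introduction

In their assessment of function estimation methods, Campi and Kumar identify training as the main open problem, and examine whether it can be made convex. They consider the fitting of a single node. They show that if some data set has disconnected optimal fits, then no convex program depending continuously on the data can always deliver optimal weights as coordinates of its solution.

As they point out, this excludes only the straightforward formulations. The obstruction is that optimal weights jump as the data vary. It disappears if we may solve a convex program in other variables, and then *decode* its solution by a discontinuous map. Could some ingenious change of variables make the training of networks convex?

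Some structure is needed for this question to have content, since otherwise the objective could simply be the distance to a precomputed answer. We keep the structure shared by least squares, logistic regression and the perceptron: each data point contributes its own convex loss, and the losses are added. The losses, the meaning of the variables, and the decoder are all left free.

We address the following questions:

(i) Which estimation problems have such a formulation with few variables?

(ii) Is anything gained by allowing nonconvex losses with no bad stationary points?

(iii) How many variables are needed for neural networks?

(iv) What changes if the data enter as constraints?

The answer to (i) is given by the *statistical queries* of Kearns (1998). A query algorithm is sequential, may be discontinuous, and sees only rough averages of the data. A convex program is solved once, and may use those averages to infinite precision. Our main result is that the two nevertheless have the same power.

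# 3

# Some History: Convex Formulations of Training

A single monotone neuron has a convex "matching" loss; see Auer *et al.* (1996). Networks with a hidden layer have convex formulations with infinitely or exponentially many variables; see Bach (2017) and Pilanci and Ergen (2020).

The classical lower bounds concern linear decoders. Barron (1993) bounded the accuracy attainable with a fixed basis. Forster (2002) showed that a perceptron which represents all the parity functions of $d$ bits needs $2^{d/2}$ fixed features.

Three lines of work allow general decoders.

(i) Feldman *et al.* (2017) solve convex programs by statistical queries, and deduce lower bounds for convex relaxations. They need the permitted optimization error to be a non-negligible fraction of the range of the losses. This leaves out even the perceptron, when its margin is exponentially small.

(ii) Ramaswamy and Agarwal (2016) bound the dimension of exactly calibrated losses. They use the fact that a minimizer in $D$ variables persists as long as the distribution satisfies $D$ linear equations. We start from the same fact.

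(iii) Chornomaz *et al.* (2025) study essentially the model used here, by means of the Borsuk–Ulam theorem. Their lower bounds are in terms of the Vapnik–Chervonenkis dimensions of the class and of its dual. For the parity functions both equal $d$, whereas we obtain a bound of order $2^{d/2}$.

In the other direction, Abbe and Sandon (2020) show that specially designed *nonconvex* networks can emulate other learning algorithms. We are not aware of an earlier emulation of general query algorithms by convex losses.

# 4

# The Estimation Problem and Three Ways of Solving It

A data point $z=(x,y)$, with $y\in[-1,1]$, belongs to a set $Z$ of at most $2^b$ elements, where $b\ge1$. A *source* is a probability distribution $P$ on $Z$. A *predictor* is a function $h$ of $x$ with values in $[-1,1]$. Its error is

$$\mathrm{err}_P(h):=E_P\,e_h,\qquad e_h(x,y):=\tfrac14(y-h(x))^2\in[0,1].$$

When $y$ and $h$ take the values $\pm1$, this is the probability of misclassification.

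A *problem* consists of a class $\mathcal F$ of predictors and a family of subsets of $Z$. A source is *admissible* if it is supported in one of these subsets. Taking the graphs of the members of $\mathcal F$ gives noiseless estimation under an arbitrary input distribution. Taking tubes around the graphs gives bounded noise, and taking $Z$ itself gives arbitrary data. We say that $h$ is $\epsilon$*-accurate* for $P$ if

$$\mathrm{err}_P(h)\le\inf_{F\in\mathcal F}\mathrm{err}_P(F)+\epsilon .$$

### Convex Programs

A *convex program with $D$ variables* consists of a compact convex set $\Omega\subset\mathbb R^D$, a continuous convex loss $\ell_z:\Omega\to\mathbb R$ for each $z$, and an arbitrary decoder $w\mapsto h_w$. Its *solutions* for $P$ are the minimizers of $E_P\ell_z(w)$ over $\Omega$. It has *accuracy* $\epsilon$ if, for every admissible $P$, every solution decodes to an $\epsilon$-accurate predictor.

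Two comments are needed on this definition.

(i) Success is required for all admissible sources, and not only for empirical distributions. By continuity, this is automatic if the program works on all finite admissible data sets and tolerates some fixed optimization error $\alpha>0$, however small.

(ii) Compactness may be dropped if the losses are finite and nonnegative, and every $\alpha$-optimal point decodes well for every admissible source. Indeed, the optimal value is concave on each simplex of sources, and hence lower semicontinuous; see Rockafellar (1970), Theorem 10.2. So finitely many points of the relative interior of $\Omega$ include an $\alpha$-optimal point for every source. We may replace $\Omega$ by their convex hull.

### Training Rules

A *training rule* has, in place of the losses, continuous maps $V_z:\Omega\to\mathbb R^D$. Its solutions for $P$ are the points $w$ with

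$$(E_PV_z(w))^T(w'-w)\ge0\quad\text{for all }w'\in\Omega. \tag{4.1}$$

These are the rest points of the averaged correction $w\leftarrow\Pi_\Omega(w-E_PV_z(w))$, where $\Pi_\Omega$ is the projection on $\Omega$. Accuracy is defined as before. If $V_z$ is the gradient of a nonconvex loss, the solutions are all the stationary points, including the saddles.

### Query Algorithms

A *query of tolerance* $\tau$ is a function $\phi:Z\to[0,1]$. It is answered by any number within $\tau$ of $E_P\phi$. A query algorithm makes queries adaptively and then outputs a predictor. It has accuracy $\epsilon$ if, for every admissible source and every such way of answering, its output is $\epsilon$-accurate with probability at least $2/3$ over its own coins.

# 5

# The Equivalence of Convex Programs and Statistical Queries

**Theorem.** *Consider any problem with $|Z|\le2^b$.*

*(a) Suppose that a convex program or a training rule with $D$ variables has accuracy $\epsilon$. Then for every $0<\eta\le1/5$ there is a deterministic query algorithm of accuracy $\epsilon+4\eta$ which makes at most $400\,bD^6/\eta^4$ queries of tolerance $\eta^2/(20D^2)$.*

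*(b) Suppose that a query algorithm making $q\ge1$ queries of tolerance $\tau\le1$ has accuracy $\epsilon$. Then there is a convex program of accuracy $\epsilon+\tau$ with*

$$O\big(b\,q^4\tau^{-2}\log(3b/\tau)\big)$$

*variables. Its losses are twice continuously differentiable and strongly convex on a cube.*

Part (a) is proved in Sections 6 and 7, and part (b) in Sections 8 and 9.

Applying (a) and then (b) answers question (ii) of the Introduction. On a compact convex parameter set, a smooth loss with no bad stationary points can be replaced by a convex loss of nearly the same accuracy, with polynomially more variables.

### Example: Perceptrons

Suppose that every $F\in\mathcal F$ is the sign of a nonvanishing linear combination of $D$ fixed features $\varphi(x)$. For noiseless data, the loss $\max\{0,1-yw^T\varphi(x)\}$ on a large ball has accuracy zero. Part (a) then shows that polynomially many queries suffice, whatever the margin. A polynomial time version of this special case is due to Blum *et al.* (1998).

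Convex programs can do more than perceptrons. Patel (2026) gives a class of Boolean functions of $d$ bits which is efficiently learnable by queries to error $0.01$ under every input distribution, but which needs $d^{\omega(1)}$ fixed features for its representation. By part (b), this class has a convex program of accuracy $0.02$ with $d^{O(1)}$ variables.

# 6

# One Solution for Many Sources: A Fixed Point Argument

An approximate solution of the program is of no use, since the decoder may be meaningless there. We will instead produce an *exact* solution for a slightly altered source.

The difficulty is that a few improbable data points may have enormous gradients. Their weights must be reduced. This moves the solution, and at the new solution different points have enormous gradients. We therefore choose the solution and the weights simultaneously. The weights are of the kind used in the robust estimates of scatter of Maronna (1976), and are related to the normalizations of Blum *et al.* (1998) and Forster (2002).

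**Proposition.** *Consider a convex program or a training rule with $D$ variables. Let $0<\eta\le1/5$ and $K:=D/\eta$. For every source $R$, admissible or not, there are a point $w\in\Omega$ and a function $a:Z\to\mathbb R^D$ with*

$$\|a(z)\|^2\le K,\qquad E_Ra=0,\qquad E_R\,aa^T\preceq I, \tag{6.1}$$

*for which the following holds. If a source $P$ satisfies*

$$\|E_Pa\|<\frac{\eta}{2\sqrt K},\qquad \|E_P\,aa^T-E_R\,aa^T\|_{\rm op}<\frac12, \tag{6.2}$$

*then $w$ is a solution for some source $P'$ with $(1-4\eta)P'\le P$ pointwise.*

**Proof.** Fix $\sigma>0$. For a training rule, the maps $V_z$ are given. For a convex program, let $V_z$ be the gradient of a smooth convex function which is within $\sigma$ of $\ell_z$ on $\Omega$. A soft maximum of finitely many affine minorants of $\ell_z$ will do. Let $B$ bound all the $\|V_z\|$ on $\Omega$, and put $r_0:=(1+4B^2/(\sigma^2K))^{-1/2}$.

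*Step 1: The fixed point.* For $(w,r)\in\Omega\times[r_0,1]^Z$, define

$$m:=\frac{E_R[r(z)V_z(w)]}{E_R\,r},\qquad U_z:=V_z(w)-m,\qquad \Sigma:=E_R[r(z)^2U_zU_z^T]+\sigma^2I .$$

Consider the map

$$w\mapsto\Pi_\Omega(w-m),\qquad r(z)\mapsto\Big(1+\frac{U_z^T\Sigma^{-1}U_z}{K}\Big)^{-1/2}.$$

It is continuous. Since $\|U_z\|\le2B$ and $\Sigma\succeq\sigma^2I$, it takes $\Omega\times[r_0,1]^Z$ into itself. By Brouwer's theorem it has a fixed point $(w_\sigma,r)$. There

$$m^T(w'-w_\sigma)\ge0\quad\text{for all }w'\in\Omega. \tag{6.3}$$

Set $a_\sigma(z):=r(z)\Sigma^{-1/2}U_z$. Then

$$\|a_\sigma(z)\|^2=K(1-r(z)^2),\qquad E_Ra_\sigma=0,\qquad E_R\,a_\sigma a_\sigma^T=I-\sigma^2\Sigma^{-1}. \tag{6.4}$$

So $a_\sigma$ satisfies (6.1).

*Step 2: Reweighting $P$.* Suppose that $P$ satisfies (6.2) with $a_\sigma$ in place of $a$. By (6.4),

$$A:=E_P\,a_\sigma a_\sigma^T+\sigma^2\Sigma^{-1}\succeq\tfrac12I .$$

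Hence $\lambda:=A^{-1}E_Pa_\sigma$ has $\|\lambda\|\le\eta/\sqrt K$, and $|\lambda^Ta_\sigma(z)|\le\eta$ for all $z$. Define the weights

$$s(z):=r(z)\big(1-\lambda^Ta_\sigma(z)\big)\in[0,1+\eta].$$

Taking traces in (6.2) gives $E_P\|a_\sigma\|^2\le3D/2$. By (6.4), $E_P(1-r)\le E_P(1-r^2)\le3\eta/2$. Therefore

$$E_P\,s\ge(1-\eta)(1-3\eta/2)\ge1-5\eta/2\ge\tfrac12 .$$

Since $(1-5\eta/2)/(1+\eta)\ge1-4\eta$, the source $P_\sigma:=sP/E_Ps$ satisfies $(1-4\eta)P_\sigma\le P$. Moreover,

$$E_P[s(z)U_z]=\Sigma^{1/2}\big(E_Pa_\sigma-E_P[a_\sigma a_\sigma^T]\lambda\big)=\sigma^2\Sigma^{-1/2}\lambda ,$$

which has norm at most $\sigma$. Thus $\|E_{P_\sigma}V_z(w_\sigma)-m\|\le2\sigma$. By (6.3),

$$(E_{P_\sigma}V_z(w_\sigma))^T(w'-w_\sigma)\ge-2\sigma\,\mathrm{diam}\,\Omega\quad\text{for all }w'\in\Omega. \tag{6.5}$$

*Step 3: The limit.* Choose a sequence $\sigma\to0$ along which $w_\sigma\to w$ and $a_\sigma\to a$. These limits do not depend on $P$, and $a$ satisfies (6.1).

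Let $P$ satisfy (6.2). The inequalities are strict, so Step 2 applies for all small $\sigma$ in the sequence. Along a subsequence $P_\sigma\to P'$, and $(1-4\eta)P'\le P$.

For a training rule, (6.5) becomes (4.1) for $P'$ in the limit. For a convex program, (6.5) and the convexity of the smoothed losses give

$$E_{P_\sigma}\ell_z(w')\ge E_{P_\sigma}\ell_z(w_\sigma)-2\sigma\,\mathrm{diam}\,\Omega-2\sigma .$$

In the limit, $w$ minimizes $E_{P'}\ell_z$. ∎

The support of $P'$ lies in that of $P$. So $P'$ is admissible whenever $P$ is. This is where we use the requirement that the program work under every input distribution.

# 7

# From a Convex Program to a Query Algorithm

The conditions (6.2) involve only bounded functions, so they can be tested by queries. When a test fails, we move $R$ towards $P$ by multiplicative weights, as in Feldman (2017). Let $\tau:=\eta^2/(20D^2)$.

### The Algorithm

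Start with $R$ uniform on $Z$. Given $R$, take $w$ and $a$ from Section 6, and query the functions

$$\tfrac12\big(1+a_i/\sqrt K\big),\qquad\tfrac12\big(1+a_ia_j/K\big),\qquad1\le i\le j\le D .$$

There are at most $2D^2$ of them. If every answer is within $3\tau$ of the corresponding expectation under $R$, output $h_w$.

Otherwise, after replacing a query $\phi$ by $1-\phi$ if necessary, we know a $\phi$ with $E_P\phi-E_R\phi>2\tau$. Replace $R$ by the source proportional to $Re^{8\tau\phi}$, and repeat.

**Proof of part (a).** By Hoeffding's lemma, each update lowers the relative entropy of $P$ with respect to $R$ by

$$8\tau E_P\phi-\ln E_Re^{8\tau\phi}\ \ge\ 8\tau(E_P\phi-E_R\phi)-8\tau^2\ \ge\ 8\tau^2 .$$

The relative entropy is nonnegative, and is initially at most $b\ln2$. So the number of queries is at most

$$2D^2\Big(1+\frac{b\ln2}{8\tau^2}\Big)\le\frac{bD^2}{\tau^2}=\frac{400\,bD^6}{\eta^4}.$$

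At termination, the expectations under $P$ and $R$ of each current query differ by at most $4\tau$. Hence

$$\|E_Pa\|\le8\tau\sqrt{KD}<\frac{\eta}{2\sqrt K},\qquad\|E_P\,aa^T-E_R\,aa^T\|_{\rm op}\le8\tau KD<\frac12 .$$

By Section 6, $P=(1-4\eta)P'+4\eta P''$, where $P''$ is a source, $P'$ is admissible, and $w$ is a solution for $P'$. For every $F\in\mathcal F$ we obtain

$$E_P(e_{h_w}-e_F)\le(1-4\eta)\epsilon+4\eta\le\epsilon+4\eta .\qquad∎$$

# 8

# Writing a Recursion as a Convex Program

For the converse we must fit a sequential computation into a single convex program. This can be done by giving each step much less weight than the one before. Write $u_{<t}:=(u_1,\dots,u_{t-1})$.

**Proposition.** *For $t=1,\dots,T$, let $g_t(z;u_{<t})\in[0,1]$ be twice continuously differentiable in $u_{<t}\in[0,1]^{t-1}$. Suppose that $\|\nabla g_t\|\le L$ and $\|\nabla^2g_t\|_{\rm op}\le L^2$, where $L\ge1$. Let $\delta>0$ and $\rho:=\min\{1/(16L^2),\ \delta/(4L)\}$. Then each loss*

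$$\ell_z(u):=\frac12\sum_{t=1}^T\rho^t\big(u_t-g_t(z;u_{<t})\big)^2$$

*is strongly convex on $[0,1]^T$. For every source $P$, every point $u$ of the cube within distance $\delta/(4L)$ of the minimizer of $E_P\ell_z$ satisfies*

$$|u_t-E_P\,g_t(z;u_{<t})|\le\delta,\qquad t=1,\dots,T. \tag{8.1}$$

**Proof.** The second derivative of $\ell_z$ in the direction $\xi$ is

$$\begin{aligned}\sum_t\rho^t\Big[(\xi_t-\nabla g_t^T\xi_{<t})^2-(u_t-g_t)\,\xi_{<t}^T\nabla^2g_t\,\xi_{<t}\Big]&\ge\sum_t\rho^t\Big[\tfrac12\xi_t^2-2L^2\|\xi_{<t}\|^2\Big]\\&\ge\big(\tfrac12-4L^2\rho\big)\sum_t\rho^t\xi_t^2\\&\ge\tfrac14\sum_t\rho^t\xi_t^2 .\end{aligned}$$

Here we have used $\sum_{s>t}\rho^s\le2\rho^{t+1}$. The same bound gives

$$\frac{\partial}{\partial u_t}E_P\ell_z=\rho^t\big(u_t-E_Pg_t+\kappa_t\big),\qquad|\kappa_t|\le2L\rho\le\delta/2 .$$

At the minimizer, $u_t$ is therefore the point of $[0,1]$ nearest to $E_Pg_t-\kappa_t$. Since $E_Pg_t\in[0,1]$, (8.1) holds there with $\delta/2$ in place of $\delta$. Moving $u$ by $\delta/(4L)$ changes the left side of (8.1) by at most $(1+L)\delta/(4L)\le\delta/2$. ∎

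### Example: The Gradient Method

Consider a smooth network with $p$ weights and a loss with bounded gradient. Take as variables the coordinates of the successive averaged gradients, rescaled to $[0,1]$. Each iterate of the gradient method is an affine function of the earlier variables. Thus $k$ steps from a fixed starting point are reproduced, to any desired precision, by a convex program with $kp$ variables.

# 9

# From a Query Algorithm to a Convex Program

A query algorithm may branch discontinuously, while the minimizer in Section 8 depends continuously on the source. We therefore run many copies, each of which switches itself off near its own branching points. We round the answers on random grids, as do Impagliazzo *et al.* (2022). We then fix the random choices by a counting argument like that of Newman (1991).

**Proof of part (b).** We may assume that the algorithm makes exactly $q$ queries and gives an output, whatever answers it receives. Append the query $e_h$, where $h$ is the output. Let $T:=q+1$ and $\delta:=\tau/(36T)$.

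*Step 1: Random trees.* Draw the coins of the algorithm. Draw also $\theta_1,\dots,\theta_T$ independently and uniformly from $\{0,\delta,\dots,\tau-\delta\}$. The grid $\Gamma_t:=\theta_t+\tau\mathbb Z$ divides the line into half-open cells. Answer the $t$-th query by the midpoint of the cell containing its expectation. These choices define a decision tree with at most $T(3/\tau)^q$ queries in all.

Call the tree *good* for a source $Q$ if, on the path followed by $Q$, every expectation is at least $3\delta$ from its grid, and the output is $\epsilon$-accurate for $Q$.

The $t$-th query on this path is independent of $\theta_t$. So the first condition fails with probability at most $T\cdot6\delta/\tau=1/6$. If $Q$ is admissible, the second fails with probability at most $1/3$. The tree is therefore good for $Q$ with probability at least $1/2$.

*Step 2: A fixed family of trees.* Let $n:=\lceil Cq^3\tau^{-2}\log(3b/\tau)\rceil$, where $C$ is a large absolute constant. Draw $M:=2bn$ independent trees. There are at most $2^{bn}$ empirical distributions of $n$ points. So, with probability at least $1-2^{-bn}$, each admissible one has a good tree. Fix such a family.

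Now let $P$ be any admissible source. Choose $F^*\in\mathcal F$ whose error is within $\delta$ of the infimum. The queries of all the trees, together with $e_{F^*}$, number at most

$$J:=MT(3/\tau)^q+1 .$$

For large $C$ we have $2Je^{-2n\delta^2}<1$. By Hoeffding's inequality, some empirical distribution $Q$ of $n$ points drawn from $P$ agrees with $P$ to within $\delta$ on all these functions. This $Q$ is admissible, so one of the trees is good for it.

*Step 3: The program.* Fix a twice continuously differentiable, piecewise polynomial function $\chi:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Give each tree a block of $T$ variables, and put

$$g_t(z;u_{<t}):=\phi(z)\prod_{s<t}\chi\big(\mathrm{dist}(u_s,\Gamma_s)/\delta\big).$$

Here $\phi$ is the query reached in the tree by following the cells of $u_1,\dots,u_{t-1}$. The product vanishes near every point at which $\phi$ changes. Hence Section 8 applies with $L=O(T/\delta)$. Our program is the sum of the resulting losses over the blocks. It has $MT$ variables, as claimed.

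Call a block *clean* if each of its coordinates is at least $\delta$ from its grid. The decoder selects the clean block with the smallest last coordinate, and returns the predictor at the leaf which that block describes. If no block is clean, it returns $0$.

*Step 4: Accuracy.* At the solution for $P$, every block satisfies (8.1). In a clean block all the factors $\chi$ equal $1$. So its last coordinate is within $\delta$ of the error of its predictor under $P$.

Consider the block $u^*$ of a tree which is good for $Q$, and let $h^*$ be the output of this tree on $Q$. By induction on $t$, the coordinate $u_t^*$ is within $2\delta$ of the $t$-th expectation on the path of $Q$. It therefore lies in the same cell, at least $\delta$ from the grid. Thus $u^*$ is clean.

If $u$ is the selected block and $h$ is its predictor, then

$$\begin{aligned}\mathrm{err}_P(h)\le u_T+\delta\le u_T^*+\delta&\le\mathrm{err}_Q(h^*)+3\delta\\&\le\mathrm{err}_Q(F^*)+\epsilon+3\delta\\&\le\inf_{F\in\mathcal F}\mathrm{err}_P(F)+\epsilon+5\delta .\end{aligned}$$

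Since $5\delta\le\tau$, the proof is complete. ∎

This program has two further properties.

(i) It needs few data. Its decoder has at most $J$ possible outputs. So, by Hoeffding's inequality, solving it on $O(\tau^{-2}\log(J/\beta))$ independent data points gives accuracy $\epsilon+3\tau$ with confidence $1-\beta$.

(ii) It preserves tractability. Suppose that $1/\tau$ is polynomially bounded, and that the query algorithm and its queries run in polynomial time. Given the random choices of Step 2, the losses and the decoder then also run in polynomial time. The modulus of strong convexity is at least $\rho^T/4$. So the ellipsoid method finds a point satisfying (8.1) in polynomial time, and this is all that Step 4 uses.

# 10

# A Lower Bound on the Number of Variables

Part (a) converts every lower bound for queries into a lower bound for convex programs. A better exponent results if we combine Section 6 directly with the orthogonality argument of Blum *et al.* (1994).

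Let $Z=X\times\{\pm1\}$, and let $R$ be uniform on $Z$. Given sources $P_1,\dots,P_M$, let $\Lambda$ be the largest eigenvalue of the Gram matrix in $L_2(R)$ of the functions $P_j/R-1$.

**Theorem.** *Consider a convex program or a training rule with $D$ variables, and let $0<\gamma\le1/4$. Suppose that, for every source supported within the support of some $P_j$, every solution decodes to a predictor of error at most $1/4-\gamma$. Then*

$$D\ge\frac{\gamma^{3/2}}{51}\sqrt{\frac M\Lambda}. \tag{10.1}$$

**Proof.** By the definition of $\Lambda$, every real function $\phi$ on $Z$ satisfies

$$\sum_j(E_{P_j}\phi-E_R\phi)^2\le\Lambda\,E_R\phi^2. \tag{10.2}$$

Apply Section 6 to $R$ with $\eta:=\gamma/8$, and let $h:=h_w$. We count three kinds of indices $j$.

(i) Apply (10.2) to the coordinates of $a$, and use $E_R\|a\|^2\le D$. The first condition in (6.2) fails for at most $4\Lambda DK/\eta^2=4\Lambda D^2/\eta^3$ indices.

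(ii) Apply (10.2) to the entries of $aa^T$, and use $E_R\|a\|^4\le KD$. The Frobenius norm dominates the operator norm, so the second condition fails for at most $4\Lambda D^2/\eta$ indices.

(iii) Apply (10.2) to $e_h$. We have $|\mathrm{err}_{P_j}(h)-\mathrm{err}_R(h)|\ge4\eta$ for at most $\Lambda/(16\eta^2)$ indices.

Suppose that some $j$ is of none of these kinds. Then $w$ is a solution for a source $P'$ with $(1-4\eta)P'\le P_j$. Hence

$$\mathrm{err}_{P_j}(h)\le\tfrac14-\gamma+4\eta=\tfrac14-4\eta .$$

But $\mathrm{err}_R(h)=(1+E_Rh^2)/4\ge1/4$, so $j$ is of the third kind, a contradiction.

Adding the three counts gives $M\le5\Lambda D^2/\eta^3=2560\,\Lambda D^2/\gamma^3$. This implies (10.1). ∎

For error $1/16$ we have $\gamma=3/16$, and (10.1) gives $D\ge\sqrt{M/\Lambda}\,/\,630$.

# 11

# Consequences for Neural Networks

When $Z$ is infinite, we ask for success on the admissible sources of finite support. Lower bounds then follow by restriction to a finite subset of $Z$.

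### Example 1: One Hidden Layer

Let $\mathrm{sat}(\zeta):=\min\{1,\max\{0,\zeta\}\}$. On $\{0,1\}^d$, the parity of a set $S$ of coordinates is

$$F_S(x)=\mathrm{sat}(1)+2\sum_{j=1}^{|S|}(-1)^j\,\mathrm{sat}\Big(\sum_{i\in S}x_i-j+1\Big). \tag{11.1}$$

This is a network with $|S|+1$ nodes. Let $P_S$ be uniform on its graph. The functions $P_S/R-1=yF_S(x)$ are orthonormal, so $\Lambda=1$.

Consequently, a convex program or training rule which learns networks with $k+1$ nodes from noiseless data, to error $1/16$ under every input distribution, has

$$D\ge\frac1{630}\binom dk^{1/2}.$$

With $d+1$ nodes all $2^d$ parities are available, and

$$D\ge\frac{2^{d/2}}{630}.$$

Up to the constant, this is Forster's bound, now for arbitrary convex losses and arbitrary decoders.

The same bounds hold for a program designed for any one known law of independent additive noise with finitely many values. Averaging each loss over the noise turns it into a program for noiseless data.

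### Example 2: One Step of the Greedy Algorithm

Campi and Kumar reduce training to the repeated fitting of a single node. Let $\mathcal F$ consist of the functions $\alpha\,\mathrm{sat}(v^Tx+\theta)$ with $|\alpha|\le1$, allow arbitrary data, and put $c:=1/(2d+1)$.

The coefficients in (11.1) have absolute sum at most $1/c$. So, under any input distribution, some node has inner product at least $c$ with $F_S$ or with $-F_S$. Taking $\alpha=\pm c$ gives error at most $(1-c^2)/4$.

A program of accuracy $c^2/8$ therefore satisfies the hypothesis of Section 10 with $\gamma=c^2/8$. It has

$$D\ge\frac{2^{d/2}}{1200\,(2d+1)^3}.$$

Thus even an approximate greedy step has no small formulation by convex losses, whatever decoder is used.

### Example 3: Barron's Class

Consider the functions on $[0,1]^d$ of the form

$$F(x)=\int\cos(\omega^Tx+\theta)\,\nu(d\omega,d\theta),\qquad\int\max\{1,\|\omega\|_1\}\,d|\nu|\le1 .$$

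We ask for an $L_2$-error of at most $\delta$, from noiseless data, under every input distribution. Let $k:=\lfloor1/(7\delta)\rfloor$ and $k':=\lceil2/\delta\rceil$, and suppose that $1\le k\le d$. Then the least number of variables in a convex program satisfies

$$\frac1{630}\binom dk^{1/2}\le D\le\binom{d+k'}{k'}.$$

For the lower bound, the class contains $(\pi k)^{-1}\cos(\pi\sum_{i\in S}x_i)$ whenever $|S|=k$. On the vertices of the cube this is $F_S/(\pi k)$. Multiply the data and the predictions by $\pi k$, and truncate the predictions to $[-1,1]$. The error is then at most $(\pi k\delta)^2/4<1/16$, and the argument of Example 1 applies.

For the upper bound, Jackson's theorem says that a 1-Lipschitz function on $[-1,1]$ is within $\pi/(2k'+2)\le\delta$ of a polynomial of degree $k'$; see Cheney (1966). For $\omega\ne0$, apply it to $\cos(\omega^Tx+\theta)/\max\{1,\|\omega\|_1\}$ as a function of $\omega^Tx/\|\omega\|_1$. By convexity, every $F$ in the class is uniformly within $\delta$ of a polynomial of degree $k'$. So least squares over a large ball of such polynomials succeeds.

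For fixed $\delta$ and growing $d$, both bounds are $d^{\Theta(1/\delta)}$. No convex program for this class improves on a fixed polynomial basis by more than a constant factor in the exponent.

### Example 4: A Class of Vapnik–Chervonenkis Dimension Two

Let $X$ be the plane over the field with $p$ elements. For each of the $p^2+p$ lines $H$, label the points of $H$ by $+1$ and the other points by $-1$. Feldman (2017) showed that this class is hard for queries.

Let $P_H$ put half its mass uniformly on each of the two parts. Then

$$P_H/R-1=(p\,1_H(x)-1)\,c(y),\qquad c(1)=1,\quad c(-1)=-\frac1{p-1}.$$

Two of the functions $p1_H-1$ have inner product $p-1$, $-1$ or $0$, according as the lines are equal, parallel or crossing. Hence $\Lambda\le p$, and error $1/16$ requires $D\ge\sqrt p/630$. The number of variables is therefore not bounded by any function of the Vapnik–Chervonenkis dimension.

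# 12

# Outside the Model: Constraints, Tori, and Random Programs

We have assumed that the losses are finite, that the parameter set is convex, and that one program serves all sources. We now show that the lower bounds fail without any one of these assumptions.

Let $\mathcal F$ be a finite class with at least two members, and let $T:=\lfloor\log_2|\mathcal F|\rfloor$. We use the halving algorithm; see Littlestone (1988). The *vote* of a list of data points is the pointwise plurality of those members of $\mathcal F$ which fit the list. Appending a point which the vote misfits removes at least half the voters. After $T$ such points from the graph of $F$, the vote is $F$ itself.

**Proposition.** *There are a linear objective on $\mathbb R^T$, a compact convex set $C_z$ for each $z\in Z$, and a decoder, with the following property. For every nonempty data set $S$ on the graph of a member of $\mathcal F$, the objective has a unique minimizer on $\bigcap_{z\in S}C_z$, and this minimizer decodes to an exact fit of $S$.*

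**Proof.** Identify $Z$ with $\{1,\dots,|Z|\}$, and let $0$ denote a blank entry in a list. By interpolation, choose polynomials $g_t(z;u_{<t})$ which, at every list $u_{<t}$, equal $z$ if the vote misfits $z$, and $0$ otherwise. The recursion

$$u_t^*=\max_{z\in S}g_t(z;u^*_{<t})$$

appends a misfitted point whenever there is one. So the vote of $u^*$ fits $S$.

We change variables by $u_t=w_t-\kappa_t\|w_{<t}\|^2$, choosing the $\kappa_t$ in turn. Suppose that $w_{<t}$ has been confined to a box. Take $\kappa_t$ so large that

$$G_t(z;w_{<t}):=g_t(z;u_{<t}(w))+\kappa_t\|w_{<t}\|^2$$

is convex on this box for every $z$. Then confine $w_t$ to a compact interval containing all the values of $G_t$.

Let $C_z$ be the part of the final box in which $w_t\ge G_t(z;w_{<t})$ for all $t$. The point defined by $w_t^*:=\max_{z\in S}G_t(z;w^*_{<t})$ is feasible, and $u(w^*)=u^*$.

Let $L\ge1$ be a Lipschitz constant for all the $G_t$ in the 1-norm, and let $\rho:=1/(8L)$. If $w$ is feasible and $\Delta:=w-w^*$, then $\Delta_t\ge-L\sum_{s<t}|\Delta_s|$. Hence $\Delta_t\ge|\Delta_t|-2L\sum_{s<t}|\Delta_s|$, and

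$$\sum_t\rho^t\Delta_t\ge(1-4L\rho)\sum_t\rho^t|\Delta_t| .$$

So $w^*$ is the unique minimizer of $\sum_t\rho^tw_t$. ∎

**Proposition.** *For every $\epsilon>0$ there are smooth losses on the torus $(\mathbb R/\mathbb Z)^{2T}$, and a decoder, with the following property. For every source on the graph of a member of $\mathcal F$, every stationary point of the expected loss decodes to a predictor of error at most $\epsilon$.*

**Proof.** Choose disjoint closed arcs $I_z$ of the circle, and smooth functions $\psi_z$ on the circle with $\psi_z'=-1$ outside $I_z$. Choose smooth functions $m_t(z;u_{<t})\in[0,1]$ such that, whenever $u_s\in I_{z_s}$ for all $s<t$, $m_t$ indicates whether the vote of $z_1,\dots,z_{t-1}$ misfits $z$. Put

$$\ell_z(u,v):=\sum_{t=1}^T\rho^t\big[m_t\psi_z(u_t)+\cos2\pi v_t+m_t\sin2\pi v_t\big],\qquad p_t:=E_P\,m_t .$$

Stationarity in $v_t$ gives $\tan2\pi v_t=p_t$, so the decoder knows $p_t$. Stationarity in $u_t$ gives $|E_P[m_t\psi_z'(u_t)]|\le C\rho$, where $C$ depends neither on $P$ nor on $\rho\le1/2$. Choose $\rho$ with $C\rho<\epsilon$.

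Suppose that $p_1,\dots,p_t>\epsilon$. We claim, by induction on $t$, that $u_t$ lies in the arc of a point $z_t$ in the support of $P$ which the current vote misfits. Indeed, otherwise $E_P[m_t\psi_z'(u_t)]=-p_t<-\epsilon$.

The decoder takes the first $t$ with $p_t\le\epsilon$, and returns the vote of $z_1,\dots,z_{t-1}$. This vote is wrong with probability $p_t$. If there is no such $t$, it returns the vote of $z_1,\dots,z_T$, which is the true function. ∎

For the parity functions, these constructions use $d$ and $2d$ variables, against the exponential bound of Section 11. For a general class their ingredients may be hard to compute, so they do not give fast algorithms.

Lastly, suppose that the program may be drawn at random after the source has been fixed. Place $Z$ on the line, and use the convex loss $\max\{\theta(z-w),(1-\theta)(w-z)\}$ with $\theta$ uniform on $[0,1]$. With probability one its minimizer is the $\theta$-quantile of $P$, which is an exact draw from $P$. With $N$ such variables, the decoder can run any estimator on $N$ data points.

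# 13

# Concluding Remarks

We have determined, up to polynomial factors, how many variables are needed to solve an estimation problem by a fixed sum of finite convex losses under every input distribution. The answer is the complexity of the problem for statistical queries. Such programs can do more than perceptrons, and can reproduce the gradient method on a smooth nonconvex network. However, they need exponentially many variables to learn networks with one hidden layer, or even to carry out one greedy step. The difficulty found by Campi and Kumar thus persists in every formulation of this kind.

Part (b) of the equivalence preserves polynomial running time. We have not shown this for part (a), which uses Brouwer's theorem and keeps a distribution on all of $Z$. An efficient version would extend the algorithm of Blum *et al.* (1998) from perceptrons to general convex losses, and seems to us the main question left open.

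---

Abbe, E. and C. Sandon (2020): "Poly-time universality and limitations of deep learning." arXiv:2001.02992.

Auer, P., M. Herbster, and M. K. Warmuth (1996): "Exponentially many local minima for single neurons." *Advances in Neural Information Processing Systems*, **8**.

Bach, F. (2017): "Breaking the curse of dimensionality with convex neural networks." *Journal of Machine Learning Research*, **18**.

Barron, A. R. (1993): "Universal approximation bounds for superpositions of a sigmoidal function." *IEEE Transactions on Information Theory*, **39:3**, pp. 930–945.

Blum, A., A. Frieze, R. Kannan, and S. Vempala (1998): "A polynomial-time algorithm for learning noisy linear threshold functions." *Algorithmica*, **22**, pp. 35–52.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich (1994): "Weakly learning DNF and characterizing statistical query learning using Fourier analysis." *ACM Symposium on Theory of Computing*.

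Campi, M. and P. R. Kumar: "Learning functional relationships in high dimensions: An assessment of perceptrons, neural networks, and other methodologies."

Cheney, E. W. (1966): *Introduction to Approximation Theory*. McGraw-Hill, New York.

Chornomaz, B., S. Moran, and T. Waknine (2025): "On reductions and representations of learning problems in Euclidean spaces." *ACM Symposium on Theory of Computing*.

Feldman, V. (2017): "A general characterization of the statistical query complexity." *Conference on Learning Theory*.

Feldman, V., C. Guzmán, and S. Vempala (2017): "Statistical query algorithms for mean vector estimation and stochastic convex optimization." *ACM–SIAM Symposium on Discrete Algorithms*.

Forster, J. (2002): "A linear lower bound on the unbounded error probabilistic communication complexity." *Journal of Computer and System Sciences*, **65:4**, pp. 612–625.

Impagliazzo, R., R. Lei, T. Pitassi, and J. Sorrell (2022): "Reproducibility in learning." *ACM Symposium on Theory of Computing*.

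Kearns, M. (1998): "Efficient noise-tolerant learning from statistical queries." *Journal of the ACM*, **45:6**, pp. 983–1006.

Littlestone, N. (1988): "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm." *Machine Learning*, **2**, pp. 285–318.

Maronna, R. A. (1976): "Robust M-estimators of multivariate location and scatter." *The Annals of Statistics*, **4:1**, pp. 51–67.

Newman, I. (1991): "Private vs. common random bits in communication complexity." *Information Processing Letters*, **39:2**, pp. 67–71.

Patel, S. (2026): "A separation between distribution-free SQ learning and dimension complexity." arXiv:2609.19780.

Pilanci, M. and T. Ergen (2020): "Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks." *International Conference on Machine Learning*.

Ramaswamy, H. G. and S. Agarwal (2016): "Convex calibration dimension for multiclass loss matrices." *Journal of Machine Learning Research*, **17**.

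Rockafellar, R. T. (1970): *Convex Analysis*. Princeton University Press, Princeton.
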